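# THREE CONJUGATE DESCENT DIRECTIONS WITH THREE DIFFERENT RATES FOR NONLINEAR MONOTONE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** The conjugate descent projection methods M3TCD1, M3TCD2 and M3TCD3 share one global convergence theorem. This paper shows that they do not share a rate. We consider nonterminating runs on monotone equations whose only zero is interior to the constraint set. Suppose the map is $C^3$ and its Jacobian at the zero is nonsingular and skew-symmetric. With unit trial step, the error of M3TCD1 is then $\exp(-\Theta(k^{1/3}))$ from every initial point, while the other two methods converge at least linearly. If the Jacobian is also a multiple of an orthogonal matrix, M3TCD3 converges superlinearly. At a flat zero of order $p>3$, M3TCD1 and M3TCD2 are no faster than $k^{-1/(p-1)}$. Started near such a zero, M3TCD3 has error $O(k^{-1/2})$ for every $p$, and it converges linearly if the map is radial.

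**MSC:** 65K05; 65H10; 90C52; 47H05

**Keywords:** Nonlinear monotone equations, Conjugate descent method, Projection method, Rate of convergence

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, and let $\Omega\subset\mathbb R^n$ be closed and convex. We consider the problem

$$F(x)=0,\qquad x\in\Omega. \tag{1.1}$$

The stationarity equations of convex minimization and of convex-concave saddle problems are of this kind.

For large $n$, a conjugate gradient (CG) direction $d_k$ is often combined with the hyperplane projection of Solodov and Svaiter [1]. With $w_k=\alpha_kd_k$ and $z_k=x_k+w_k$, the update is

$$x_{k+1}=P_\Omega[x_k-\zeta_kF(z_k)],\qquad \zeta_k=\frac{-F(z_k)^Tw_k}{\|F(z_k)\|^2}, \tag{1.2}$$

where $P_\Omega$ is the Euclidean projection. In the line search of Li and Li [2], $\alpha_k$ is the first of the numbers $a=\gamma,\gamma\rho,\gamma\rho^2,\dots$ for which

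$$-F(x_k+ad_k)^Td_k\ge\sigma a\|F(x_k+ad_k)\|\|d_k\|^2. \tag{1.3}$$

Papp and Rapajić [3] built three directions from the Fletcher-Reeves (FR) parameter. Abubakar, Rilwan, Yimer, Ibrahim and Ahmed [4] gave their conjugate descent counterparts. Writing $F_k=F(x_k)$ and $c_k=-F_k^Td_k$, these are $d_0=-F_0$ and

$$d_k=-F_k+\beta_kw_{k-1}-\lambda_kF_k,\qquad \beta_k=\frac{\|F_k\|^2}{c_{k-1}}, \tag{1.4}$$

where $\lambda_k$ is one of

$$\lambda_k^{(1)}=\frac{F_k^Tw_{k-1}}{c_{k-1}},\qquad \lambda_k^{(2)}=\frac{\|F_k\|^2\|w_{k-1}\|^2}{c_{k-1}^2},\qquad \lambda_k^{(3)}=\lambda_k^{(1)}+\frac{\|F_k\|^2}{c_{k-1}^2}. \tag{1.5}$$

The three choices are named M3TCD1, M3TCD2 and M3TCD3. In [4] each is shown to satisfy a sufficient descent condition and $\liminf\|F_k\|=0$. Their speeds are compared only by experiment, with $\gamma=1$.

Rates are known for related methods whose directions are kept under control. The extragradient method converges linearly under an error bound [5]. Yoon et al. [6] obtain rates for the hyperplane step with $d_k=-F_k$. Kimiaei et al. [7] prove linear convergence under a local error bound for many CG-type directions, after enforcing an angle condition and rescaling $d_k$ to the size of $F_k$. The directions (1.4) are used without either safeguard, and we know of no earlier rate for them.

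Two phenomena from minimization are relevant. Powell [8] observed that FR directions can remain almost orthogonal to the gradient, although convergence in his quadratic example is still linear (see [9] for worst-case bounds). Long steps, on the other hand, help at flat minimizers, and Davis et al. [10] interlace them with short steps by design.

This leads us to ask whether the choice in (1.5) can change the order of convergence. We show that it can. We treat *rotational* zeros, where the Jacobian is nonsingular and skew-symmetric, and *flat* zeros, where $F$ vanishes to order $p>1$ (Definition 2.1). The table gives the number of iterations needed to come within distance $\varepsilon$ of the zero, up to constant factors. It assumes a unique zero interior to $\Omega$, a nonterminating run and $\gamma=1$. We write $\ell=\log(1/\varepsilon)$.

| Type of zero | M3TCD1 | M3TCD2 | M3TCD3 |
|---|---|---|---|
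| Rotational | $\asymp\ell^3$ | $\lesssim\ell$ | $\lesssim\ell$ |
| Rotational, equal singular values | $\asymp\ell^3$ | $\lesssim\ell$ | $\lesssim\log\ell$ |
| Flat, $x_0$ near the zero | $\gtrsim\varepsilon^{1-p}$ | $\gtrsim\varepsilon^{1-p}$ | $\lesssim\varepsilon^{-2}$ |
| Flat and radial, $x_0$ near the zero | $\gtrsim\varepsilon^{1-p}$ | $\gtrsim\varepsilon^{1-p}$ | $\lesssim\ell$ |

All three orders in the second row are exact for unconstrained linear problems. An error bound holds at every rotational zero, so sufficient descent and an error bound together do not give linear convergence of (1.2)-(1.3). At flat zeros the error bound fails, yet M3TCD3 can converge linearly.

Section 2 describes the geometry of the directions and proves the rates. Section 3 works out three test problems, and Section 4 concludes.

## 2. Algorithm: Geometry and convergence rate analysis

We first fix the assumptions and the algorithm. The following two conditions are always in force.

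($K_1$) $F$ is continuous and $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y\in\mathbb R^n$.

($K_2$) $F$ has exactly one zero, and it is interior to $\Omega$. After a translation, this zero is the origin.

**Definition 2.1.** The zero is *rotational* if there is a nonsingular matrix $A=-A^T$ such that

$$F(x)=Ax+O(\|x\|^3)\quad\text{as }x\to0.$$

It is *flat of order* $p>1$ if there are $m,M>0$ such that, for all $x,y$ near $0$,

$$\|F(x)\|\ge m\|x\|^p,\qquad \|F(x)-F(y)\|\le M\max\{\|x\|,\|y\|\}^{p-1}\|x-y\|.$$

For a monotone $C^3$ map with skew-symmetric $F'(0)$, the cubic remainder is automatic. Indeed, the nonnegative function $x\mapsto v^TF'(x)v$ vanishes at $0$, so its gradient vanishes there too. The form $v_1^TF''(0)[v_2,v_3]$ is therefore antisymmetric in $v_1,v_2$ and symmetric in $v_2,v_3$, which forces it to be zero. An example of a flat zero is given by the map with components $|x_i|^{p-1}x_i$.

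**Algorithm 1** ([4], with zero tolerance)

**Step 0.** Choose $x_0\in\mathbb R^n$, $\sigma,\gamma>0$, $\rho\in(0,1)$ and one formula in (1.5). Put $k=0$.

**Step 1.** Stop if $F_k=0$. Otherwise form $d_k$.

**Step 2.** Find $\alpha_k$ by the line search (1.3). Stop if $F(z_k)=0$.

**Step 3.** Obtain $x_{k+1}$ from (1.2), increase $k$ by one and return to Step 1.

All results of this section concern runs that do not stop. Let $\theta_k$ be the angle between $d_k$ and $-F_k$, and let $\Pi_k$ be the orthogonal projector onto $F_k^\perp$. Put

$$r_k=\|x_k\|,\quad f_k=\|F_k\|,\quad s_k=\zeta_k\|F(z_k)\|,\quad \tau_k=\frac1{\cos\theta_k},\quad q_k=\frac{c_k}{f_k^2},$$

so that $\|d_k\|=\tau_kq_kf_k$. Put also $t_0=0$ and

$$t_k=\frac{f_k\|w_{k-1}\|}{c_{k-1}}=\alpha_{k-1}\tau_{k-1}\frac{f_k}{f_{k-1}}\qquad(k\ge1).$$

**Lemma 2.2.** *All three directions have $q_k\ge3/4$. For $k\ge1$ the following hold.*

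*(i) For M3TCD1, $q_k=1$ and $\tau_k\le1+t_k$, and the vectors $u_k=d_k/f_k^2$ satisfy*

$$u_k=-F_k/f_k^2+\alpha_{k-1}\Pi_ku_{k-1}. \tag{2.1}$$

*(ii) For M3TCD2, $\theta_k\le\pi/6$ and $q_k\le1+t_k+t_k^2$.*

*(iii) For M3TCD3,*

$$q_k=1+\frac{f_k^2}{c_{k-1}^2}\ge\frac{2f_k}{c_{k-1}},\qquad \tan\theta_k\le\frac{t_k}{q_k}\le\frac{\|w_{k-1}\|}2. \tag{2.2}$$

*Proof.* We have $q_0=1$. Suppose that $c_{k-1}>0$, so that the preceding line search ends by continuity. The vector $\beta_kw_{k-1}$ has length $t_kf_k$, and

$$\beta_kw_{k-1}-\lambda_k^{(1)}F_k=\beta_k\Pi_kw_{k-1}.$$

Thus M3TCD1 equals $-F_k+\beta_k\Pi_kw_{k-1}$, and M3TCD3 equals $-(1+f_k^2/c_{k-1}^2)F_k+\beta_k\Pi_kw_{k-1}$. These orthogonal decompositions give (i) and (iii).

M3TCD2 lies at distance $t_kf_k$ from $-(1+t_k^2)F_k$. Hence $|q_k-1-t_k^2|\le t_k$, which gives both bounds on $q_k$, and $\sin\theta_k\le t_k/(1+t_k^2)\le1/2$. ∎

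By (i), M3TCD1 is the same direction as M3TFR1 of [3]. The next lemma is the usual argument from [1, 4], included for completeness.

**Lemma 2.3.** *For each direction, $\sigma\|w_k\|^2\le s_k\le\|w_k\|$ and*

$$r_{k+1}^2\le r_k^2-s_k^2-2\zeta_kF(z_k)^Tz_k\le r_k^2-s_k^2. \tag{2.3}$$

*In particular, $\|w_k\|\le\min\{1/\sigma,(r_k/\sigma)^{1/2}\}$. Moreover $r_k\to0$. When $r_k$ is small, $P_\Omega$ is inactive in (1.2) and the first inequality in (2.3) is an equality.*

*Proof.* The bounds on $s_k$ follow from (1.3) and the Cauchy-Schwarz inequality. The middle term of (2.3) equals $\|x_k-\zeta_kF(z_k)\|^2$, the map $P_\Omega$ is nonexpansive, and $F(z_k)^Tz_k\ge0$. This proves (2.3) and, with ($K_2$), the last assertion. Summing (2.3) gives $w_k\to0$.

Suppose that $r_k$ has a positive limit. Then $f_k$ is bounded above and away from zero, and $c_k$ and $\|d_k\|$ are bounded away from zero. By (1.4) and (1.5), $d_k$ is bounded. Uniform continuity of $F$ on bounded sets gives $a_0>0$ such that every $a\le a_0$ satisfies (1.3) for every $k$. Hence $\alpha_k\ge\min\{\gamma,\rho a_0\}$, contradicting $w_k\to0$. ∎

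**Remark 2.4.** We write $a\lesssim b$ for $a=O(b)$, $a\asymp b$ for $a\lesssim b\lesssim a$, and $a\sim b$ for $a/b\to1$. In one-step estimates we omit the index $k$ and write $+$ for $k+1$.

These estimates are valid once the current and preceding iterates lie in a small ball about $0$. They therefore hold for all large $k$, and for all $k$ if $x_0$ is close to $0$. The ball and the constants depend only on $F,\Omega,\sigma,\gamma,\rho$. Constants in rates expressed through $k$ may also depend on $x_0$.

At both types of zero, $f_k$ is comparable to a power of $r_k$, so $f_k/f_{k-1}=O(1)$. Lemmas 2.2 and 2.3 then give

$$\theta\le\pi/6,\qquad t=O(1)\qquad\text{for M3TCD2 and M3TCD3}. \tag{2.4}$$

We also use two elementary facts, obtained by considering the increments of $r_k^{-b}$ for $b>0$. If $r_k-r_{k+2}\gtrsim r_k^{1+b}$, then $r_k\lesssim k^{-1/b}$. If $r_k-r_{k+1}\lesssim r_k^{1+b}$, then $r_k\gtrsim k^{-1/b}$.

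**M3TCD1 at a rotational zero:** For small $x$ and $v$, skew-symmetry gives $\|F(x)\|\asymp\|x\|$, $F(x)^Tx=O(\|x\|^4)$ and

$$F(x+v)^Tv=F(x)^Tv+O\big((\|x\|+\|v\|)^3\|v\|\big). \tag{2.5}$$

**Lemma 2.5.** *Let the zero be rotational and use M3TCD1. Put $\delta=r^2\tau^4$ and $e=F_+^Tu$.*

*(a) We have $r\tau^3\lesssim1$, and hence $\delta\lesssim\min\{\tau^{-2},r^{2/3}\}$. Also $\alpha\asymp1$, and there is $\kappa>0$ such that $\alpha=\gamma$ whenever $r\tau^3\le\kappa$.*

*(b) We have $\|z\|\asymp r\tau$, $-F(z)^Tu=1+O(\delta)$, $\zeta\asymp\tau^{-2}$ and*

$$r^2-r_+^2=\alpha\zeta f^2(1+O(\delta))\asymp r^2\tau^{-2}. \tag{2.6}$$

*(c) We have $|e|\le f/\|F(z)\|+O(\delta)=O(1/\tau)$.*

*Proof.* (a) The line search and monotonicity give

$$\sigma\|F(z)\|\|w\|^2\le-F(z)^Tw\le-F(x)^Tw=\alpha f^2.$$

If $\|w\|\ge2r$, then $\|F(z)\|\gtrsim\|w\|$, and so $\|w\|\lesssim r^{2/3}$. This bound is trivial if $\|w\|<2r$. Therefore

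$$\tau_+\le1+f_+\|w\|/f^2\lesssim1+r_+r^{-4/3}\lesssim r_+^{-1/3}.$$

Together with $\tau_0=1$, this proves the first claim.

For $0<a\le\gamma$ we have $r+\|ad\|\lesssim r\tau$, so (2.5) yields

$$-F(x+ad)^Td=f^2(1+O(\delta)). \tag{2.7}$$

The right side of (1.3) is $O(ar\tau^3f^2)$. Hence (1.3) holds whenever $ar\tau^3\le\gamma\kappa$, for a suitable $\kappa>0$. Both claims on $\alpha$ follow.

(b) Since $F(x)^Tz=-\alpha f^2+O(r^4)$, we have $\|z\|\gtrsim r$. Thus

$$r\tau\asymp\|w\|\le\|z\|+r\lesssim\|z\|\lesssim r\tau.$$

By (2.7), $-F(z)^Tu=1+O(\delta)$ and

$$\zeta=\frac{\alpha f^2(1+O(\delta))}{\|F(z)\|^2}\asymp\tau^{-2}. \tag{2.8}$$

Now $s^2=\alpha\zeta f^2(1+O(\delta))$ and $F(z)^Tz=O(r^4\tau^4)=O(\delta f^2)$. The equality in (2.3) gives (2.6).

(c) We have $F_+=F(x)-\zeta AF(z)+O(r^3)$, $F(x)^Tu=-1$ and $\|u\|=\tau/f$. Hence

$$e=-1+\zeta F(z)^TAu+O(\delta).$$

Substitute (2.8) and $\alpha f^2Au=Aw=F(z)-F(x)+O(r^3\tau^3)$. The leading terms cancel, leaving

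$$e=-\frac{F(z)^TF(x)}{\|F(z)\|^2}+O(\delta).\qquad∎$$

By (2.6), the rate is determined by the growth of $\tau$. Tracking $\|d_k\|/\|F_k\|^2$ is a classical device for FR methods [11], but alone it is too coarse here. We use the three quantities

$$T=r^2\|u\|^2,\qquad W=x^Tu,\qquad Y=u^TA^{-1}x.$$

They satisfy $T\asymp\tau^2$, $|W|\le\sqrt T$ and $Y=O(\sqrt T)$. The quantity $W$ will bound $\tau$ from below. The quantity $Y$ cancels the leading part of the increment of $T$, which gives the matching upper bound.

**Lemma 2.6.** *In the setting of Lemma 2.5,*

$$W_+=\alpha W+\alpha\zeta(1+O(\delta)), \tag{2.9}$$

$$T_+=\alpha^2T+O(1). \tag{2.10}$$

*If $\alpha=1$, then*

$$(T_+-Y_+)-(T-Y)=\zeta W-e\,\frac{r_+^2}{f_+^2}+O(\tau^{-2})=O(1/\tau). \tag{2.11}$$

*Proof.* By (2.1),

$$u_+=\alpha u-(1+\alpha e)\frac{F_+}{f_+^2},\qquad \|u_+\|^2=\alpha^2\|u\|^2+\frac{1-\alpha^2e^2}{f_+^2}.$$

Take the inner product of the first identity with $x_+=x-\zeta F(z)$. Since $F_+^Tx_+/f_+^2=O(r^2)=O(\zeta\delta)$, Lemma 2.5(b) gives (2.9).

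Multiply the second identity by $r_+^2$, and use (2.6) and $f^2\|u\|^2=\tau^2$. This gives

$$T_+=\alpha^2T-\alpha^3\zeta\tau^2+\frac{r_+^2}{f_+^2}+O(\tau^{-2}), \tag{2.12}$$

and (2.10) follows.

Now let $\alpha=1$. We have

$$A^{-1}F(z)=z+O(r^3\tau^3),\qquad u^Tz=W+\tau^2,\qquad F_+^TA^{-1}x_+=-r_+^2+O(r_+^4).$$

Therefore

$$\begin{aligned}Y_+&=u^TA^{-1}(x-\zeta F(z))-(1+e)\frac{F_+^TA^{-1}x_+}{f_+^2}\\&=Y-\zeta W-\zeta\tau^2+(1+e)\frac{r_+^2}{f_+^2}+O(\delta).\end{aligned}$$

Subtracting this from (2.12) proves (2.11). ∎

**Theorem 2.7.** *Suppose ($K_1$)-($K_2$) hold and the zero is rotational. Consider a nonterminating run of Algorithm 1 with M3TCD1.*

*(i) If $\gamma=1$, then for every $x_0$,*

$$\cos\theta_k\asymp k^{-1/3},\qquad \log(1/r_k)\asymp k^{1/3}.$$

*If also $A^TA=\omega^2I$ with $\omega>0$, then $\log(1/r_k)\sim\frac12(3\omega^2k)^{1/3}$.*

*(ii) If $\gamma>1$, then $r_k\lesssim k^{-3/2}$. If also $x_0$ is close enough to $0$, then $r_k\asymp k^{-3/2}$.*

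*(iii) If $\gamma<1$, then $r_k\to0$ at least Q-linearly.*

*Proof.* (i) Put $E=T-Y+C_0$, with $C_0$ so large that $E\ge1$ and $E\asymp\tau^2$. If $\alpha=1$, then (2.11) gives $E_+\le E+O(E^{-1/2})$. If $\alpha<1$, then $\alpha\le\rho$ and $\tau^3>\kappa/r$, so $\tau$ is large when $k$ is large. In that case (2.10) gives $E_+\le\rho^2T+O(\tau)\le E$.

Hence $E_{k+1}^{3/2}\le E_k^{3/2}+O(1)$ for all large $k$, and $\tau_k\lesssim k^{1/3}$. By (2.6), $\log(1/r_k)\gtrsim k^{1/3}$. Thus $r_k\tau_k^3\to0$, and $\alpha_k=1$ for all large $k$.

Now (2.9) gives $W_{k+1}-W_k\gtrsim k^{-2/3}$, so $\tau_k\gtrsim W_k\gtrsim k^{1/3}$ for large $k$. Therefore $\tau_k\asymp k^{1/3}$, and (2.6) yields $\log(r_k/r_{k+1})\asymp k^{-2/3}$. Summation proves the first assertion.

Let $A^TA=\omega^2I$. Since $\tau\to\infty$, we have $f\sim\omega r$, $\tau\sim\omega\sqrt T$, $E\sim T$ and $\|F(z)\|\sim\omega\tau f$. By (2.8) and Lemma 2.5(c),

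$$\zeta\sim\frac1{\omega^4T},\qquad |e|\le\frac{1+o(1)}{\omega^2\sqrt T}.$$

Hence (2.11) gives $E_+-E\le(2+o(1))\,\omega^{-4}E^{-1/2}$. With $L_k=(3k/\omega^4)^{1/3}$, it follows that $\sqrt{T_k}\le(1+o(1))L_k$. By (2.9),

$$W_{k+1}-W_k\ge\frac{1-o(1)}{\omega^4L_k^2}=(1-o(1))(L_{k+1}-L_k).$$

Since $W_k\le\sqrt{T_k}$, we obtain $\sqrt{T_k}\sim L_k$. Finally, (2.6) gives

$$2\log(r_k/r_{k+1})\sim\omega^2\zeta_k\sim\omega^2(L_{k+1}-L_k),$$

and summation gives the stated constant.

(ii) Lemma 2.5(a) and (2.6) give $r-r_+\gtrsim r^{5/3}$, which proves the upper bound.

Let $x_0$ be close to $0$. Then $W_0=O(r_0^2)$ and $\zeta_0\asymp1$, so (2.9) gives $W_k>0$ for all $k\ge1$. If $T_k$ were bounded, then eventually $\alpha_k=\gamma$ and $W_{k+1}\ge\gamma W_k$. This contradicts $W_k\le\sqrt{T_k}$, so $T_k$ is unbounded.

Put $H=rT^{3/2}$. By (2.6) and (2.10), there is $T_*$ such that $T\ge T_*$ and $\alpha=\gamma$ imply $T_+\ge T$ and $H_+\ge\gamma H$. If $\alpha<\gamma$, then $r\tau^3>\kappa$. For large $k$, the same two estimates and $\alpha\asymp1$ then give $H_+\ge\kappa_1$ for a constant $\kappa_1>0$, and in particular $T_+\ge T_*$.

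Start from a large index with $T_k\ge T_*$. This inequality persists, and each later step either multiplies $H$ by at least $\gamma$ or ends with $H\ge\kappa_1$. So $H_k\ge\kappa_1$ eventually. Then $\tau\asymp r^{-1/3}$ and $r-r_+\asymp r^{5/3}$, which gives the lower bound.

(iii) By (2.10), $T_k$ is bounded. Apply (2.6). ∎

**M3TCD2 and M3TCD3 at a rotational zero:** By (2.4), these directions cannot become orthogonal to the residual. In addition, (2.2) forces M3TCD3 to be much longer than the residual in some iterations.

**Theorem 2.8.** *Suppose ($K_1$)-($K_2$) hold and the zero is rotational. For every $\gamma>0$ and every $x_0$, a nonterminating run with M3TCD2 or M3TCD3 converges at least Q-linearly. If $A^TA=\omega^2I$ with $\omega>0$, which is automatic for $n=2$, then M3TCD3 satisfies*

$$r_{k+2}=O\big(r_k^{3/2}\big).$$

*Proof.* Let $v$ be a positive multiple of $d$ with $\|v\|\le(r/\sigma)^{1/2}$. By Lemma 2.3 this includes $v=w$. From (2.4) and (2.5),

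$$-F(x+v)^Tv=f\|v\|\cos\theta\,\big(1+O(r^{1/2})\big)\asymp r\|v\|. \tag{2.13}$$

Also $\|F(x+v)\|\lesssim r+\|v\|$. So the trial point $x+v$ satisfies (1.3) whenever $\|v\|$ is at most a small constant times $r^{1/2}$. Consequently

$$\|w\|\gtrsim\min\{\|d\|,r^{1/2}\}\gtrsim r. \tag{2.14}$$

It follows that $s\gtrsim r\|w\|/(r+\|w\|)\gtrsim r$, and (2.3) gives Q-linear convergence.

Now use M3TCD3, let $A^2=-\omega^2I$, and put $\eta=1/q+r^{1/2}$. By (2.2) and (2.4), $\theta=O(\eta)$. By (2.14) and $\|d\|\ge qf$, also $r/\|w\|=O(\eta)$. Hence

$$\frac w{\|w\|}=-\frac{Ax}{\omega r}+O(\eta),\qquad F(z)=Aw+O(r)=\omega\|w\|\Big(\frac xr+O(\eta)\Big).$$

By (2.13), $-F(z)^Tw=\omega r\|w\|(1+O(\eta))$. If $\eta$ is below a suitable constant, these relations give $\zeta F(z)=x+O(\eta r)$, so $r_+\lesssim\eta r$. For larger $\eta$ this bound follows from $r_+\le r$. Applying it twice and using $q\ge1$, we get

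$$r_{k+2}\lesssim r_k\Big(\frac1{q_kq_{k+1}}+r_k^{1/2}\Big).$$

If $r_{k+1}\le r_k^{3/2}$, there is nothing to prove. Otherwise (2.2) gives $q_kq_{k+1}\ge2f_{k+1}/f_k^2\gtrsim r_k^{-1/2}$, and the claim follows. ∎

**The three directions at a flat zero:** For M3TCD3, (2.2) reads

$$c_k=f_k^2+f_k^4/c_{k-1}^2. \tag{2.15}$$

If $f_k$ is frozen at a value $f<1/2$, this recursion interchanges the two roots of $c^2-c+f^2=0$. For small $f$ these roots are close to $f^2$ and to $1$. We show below that runs started near a flat zero alternate in just this way.

**Lemma 2.9.** *Let the zero be flat of order $p$.*

*(a) $F(x)^Tx\gtrsim\|F(x)\|\|x\|$ for $x$ near $0$.*

*(b) For M3TCD1 and M3TCD2, $r-r_+\lesssim r^p$.*

*(c) For M3TCD2 and M3TCD3, $r-r_+\gtrsim\min\{\|d\|,r^3\}$.*

*Proof.* (a) Apply monotonicity to $x\ne0$ and $y=a\|x\|F(x)/\|F(x)\|$, where $0<a<1$:

$$F(x)^Tx\ge F(x)^Ty+F(y)^T(x-y)\ge\Big(a-\frac{2M}ma^p\Big)\|F(x)\|\|x\|.$$

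The bracket is positive for small $a$.

(b) By Lemma 2.2 and (2.4), $-F(x)^Tw=\alpha c\lesssim f^2$. Part (a) gives

$$f\|z\|\ge F(x)^Tz=F(x)^Tx-\alpha c\gtrsim fr,$$

because $f=O(r^p)$ and $r$ is small. Thus $\|F(z)\|\gtrsim r^p$. By monotonicity,

$$r-r_+\le s\le\alpha c/\|F(z)\|\lesssim r^p.$$

(c) Choose $\kappa_2\in(0,1/2)$ such that $\|v\|\le\kappa_2r$ implies $\|F(x+v)-F(x)\|\le f/2$. For such $v$, the angle between $F(x+v)$ and $-d$ is at most $\pi/6+\pi/6$. Condition (1.3) says that the cosine of this angle is at least $\sigma\|ad\|$. So every trial step of length at most $\kappa_2r$ is accepted.

If $\gamma\|d\|\le\kappa_2r$, then $w=\gamma d$, $s\ge\|w\|/2$ and $\|z\|\ge r/2$. By (2.3) and (a), $r^2-r_+^2\gtrsim s\|z\|\gtrsim r\|d\|$. Otherwise $\|w\|\ge\rho\kappa_2r$, and (2.3) gives $r^2-r_+^2\ge\sigma^2\|w\|^4\gtrsim r^4$. ∎

**Theorem 2.10.** *Suppose ($K_1$)-($K_2$) hold and the zero is flat of order $p>1$. Consider a nonterminating run of Algorithm 1 with any $\gamma>0$.*

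*(i) For M3TCD1 and M3TCD2, $r_k\gtrsim k^{-1/(p-1)}$ for every $x_0$.*

*(ii) For M3TCD3 and every $x_0$, we have $r_k\lesssim k^{-1/2}$ if $p\le9$, and $r_k\lesssim k^{-3/(p-3)}$ if $p\ge9$.*

*(iii) For M3TCD3 and $x_0$ close enough to $0$, and for every $p$,*

$$\|d_{2j}\|\sim f_{2j},\qquad \|d_{2j+1}\|\sim1/f_{2j+1},\qquad r_k\lesssim k^{-1/2}.$$

*If in addition $F$ is radial, meaning that $F(x)$ is a positive multiple of $x$ for small $x\ne0$, then $r_{k+2}\le(1-\rho)r_k$ for all $k$.*

*Proof.* Part (i) follows from Lemma 2.9(b) and Remark 2.4.

(ii) By (2.15) and $\|d_k\|\ge c_k/f_k$,

$$\|d_k\|^2\|d_{k+1}\|\ge\frac{c_k^2c_{k+1}}{f_k^2f_{k+1}}\ge\frac{f_{k+1}^3}{f_k^2}.$$

So either $r_{k+1}\le r_k/2$, or $\max\{\|d_k\|,\|d_{k+1}\|\}\gtrsim r_k^{p/3}$. With Lemma 2.9(c), both cases give $r_k-r_{k+2}\gtrsim r_k^{\max\{p/3,\,3\}}$. Apply Remark 2.4.

(iii) We show by induction that $q_k\le2$ for even $k$, starting from $q_0=1$. If $q_k\le2$, then $\|x_{k+1}-x_k\|\le\|w_k\|\lesssim f_k$, and so $f_{k+1}=f_k(1+O(r_k^{p-1}))$. For small $r_0$, (2.15) gives

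$$c_{k+1}=f_{k+1}^2+\frac{(f_{k+1}/f_k)^4}{q_k^2}\ge\frac15,\qquad q_{k+2}\le1+25f_{k+2}^2\le2.$$

The same formulas show that $q_{2j}\to1$ and $c_{2j+1}\to1$. Since $\theta_k\to0$ by (2.2), the claims on $\|d_k\|$ follow. Lemma 2.9(c) now gives $r_k-r_{k+1}\gtrsim r_k^3$ for odd $k$, and hence the rate.

If $F$ is radial, induction shows that $d_k$ is a negative multiple of $x_k$ and that $x_{k+1}=z_k$ lies between $0$ and $x_k$. Indeed, a trial point beyond the origin violates (1.3) by monotonicity. A trial point between $0$ and $x_k$ satisfies (1.3), because $\sigma r_0\le1$ for small $r_0$. For odd $k$ we have $\gamma\|d_k\|\ge\gamma/(5f_k)>r_k$, so backtracking ends with $\|w_k\|>\rho r_k$. Thus $r_{k+1}\le(1-\rho)r_k$ for odd $k$. ∎

For $p>3$, parts (i) and (ii) show that M3TCD3 has a strictly better exponent than the other two directions from every initial point. Part (iii) shows that its directions can be unbounded. This does not conflict with the bound on $\|d_k\|$ in [4], which is derived under the hypothesis $\inf_k f_k>0$.

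**Remark 2.11.** The long directions of M3TCD3 cost extra function values. At both types of zero, (2.15) gives $c_k=O(1)$, so $\|d_k\|\lesssim1/f_k$. The proofs above give $\|w_k\|\gtrsim\min\{\|d_k\|,r_k\}$. One iteration therefore uses $O(\log(1/r_k))$ evaluations.

At flat zeros of order $p>3$, the advantage of M3TCD3 thus persists when evaluations are counted. In the superlinear case of Theorem 2.8, the resulting bound is $O(\log(1/\varepsilon))$ evaluations, which is no better than the bound for M3TCD2.

## 3. Test Problems

The problems below are analysed exactly, and no machine computation is used.

**Problem 1.** Let $F(x)=Ax$ and $\Omega=\mathbb R^n$, with $A$ nonsingular and skew-symmetric. This covers bilinear saddle problems with a nonsingular coupling matrix.

Let $x_0\ne0$. For each direction, $x_0^Td_0=0$ and

$$x_{k+1}^Td_{k+1}=\beta_{k+1}x_{k+1}^Tw_k=\beta_{k+1}(x_k^Tw_k+s_k^2).$$

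By induction, $x_k^Td_k\ge0$ and $x_{k+1}^Tz_k=x_k^Tz_k\ge r_k^2$. So the run never stops, and

$$r_{k+1}\ge r_k^2/\|z_k\|.$$

For M3TCD2, Lemma 2.2 and (2.4) give $\|z_k\|\lesssim r_k$, so $r_{k+1}\gtrsim r_k$. For M3TCD3, Lemma 2.3 gives $\|z_k\|\lesssim r_k^{1/2}$, so $r_{k+1}\gtrsim r_k^{3/2}$.

Take $\gamma=1$ and $A^TA=\omega^2I$. By Theorems 2.7 and 2.8, M3TCD1, M3TCD2 and M3TCD3 need respectively

$$\Theta\big(\log^3(1/\varepsilon)\big),\qquad \Theta\big(\log(1/\varepsilon)\big),\qquad \Theta\big(\log\log(1/\varepsilon)\big)$$

iterations to reach $r_k\le\varepsilon$, from every $x_0\ne0$.

**Problem 2.** In Problem 1, let $A$ be the rotation of the plane through a right angle, and let $\|x_0\|=1$. We use M3TCD1 with the parameters of [4], namely $\gamma=1$, $\rho=0.9$ and $\sigma=10^{-4}$.

Here $d_k=-Ax_k+W_kx_k$, and (2.6), (2.8) and (2.9) hold without error terms. As long as unit steps are accepted, $h_k=1+W_k$ satisfies

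$$h_0=1,\qquad \zeta_k=\frac1{1+h_k^2},\qquad h_{k+1}=h_k+\zeta_k,\qquad r_{k+1}^2=(1-\zeta_k)r_k^2.$$

In particular $r_k\le\exp(-W_k/2)$. The unit step is accepted if $\sigma r_k(1+h_k^2)^{1/2}(1+W_k^2)\le1$. The left side is at most $\sigma(2+W_k)^3\exp(-W_k/2)<30\sigma$, so the unit step is always accepted.

Since $h_k\zeta_k\le1/2$ and $\zeta_k\le1/2$,

$$h_{k+1}^3-h_k^3=3-3\zeta_k+3h_k\zeta_k^2+\zeta_k^3\le3.$$

Since $h_{k+1}\le\frac32h_k$,

$$\log\frac{r_k^2}{r_{k+1}^2}\le\frac1{h_k^2}=\zeta_k+\frac{\zeta_k}{h_k^2}\le(h_{k+1}-h_k)+\frac32\Big(\frac1{h_k}-\frac1{h_{k+1}}\Big).$$

Summing gives

$$2\log(1/r_k)\le(3k+1)^{1/3}+\tfrac12.$$

So M3TCD1 needs more than $6600$ iterations to reach $\|F_k\|\le10^{-6}$, far beyond the limit of $1000$ used in [4]. The plain direction $d_k=-F_k$ halves $r_k^2$ at each step and needs $40$.

**Problem 3.** For each $p>3$ we construct a scalar equation, with $\Omega=\mathbb R$, on which one run of M3TCD3 has $r_k\asymp k^{-3/(p-3)}$.

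For a large constant $K$, prescribe $c_k=(k+K)^{-4p/(p-3)}$. Put $f_0=c_0^{1/2}$, and for $k\ge1$ let $f_k$ be the positive solution of (2.15). This solution is increasing in both $c_k$ and $c_{k-1}$, and $f_1<f_0$. Hence $f_k$ decreases. Also (2.15) gives $f_k^2\lesssim c_k^{3/2}$, and therefore $f_k^4\sim c_k^3$. Define

$$x_k=\gamma\sum_{j\ge k}\frac{c_j}{f_j}.$$

Then $x_k\asymp k^{-3/(p-3)}$, $f_k\asymp x_k^p$ and $x_k-x_{k+1}\asymp x_k/k$.

Let $F$ be odd, linear on each $[x_{k+1},x_k]$ and constant on $[x_0,\infty)$, with $F(x_k)=f_k$. It satisfies ($K_1$) and ($K_2$). For $k\ge1$ put $\mu=c_k/c_{k-1}$, so that $\mu=1-O(1/k)$ and $\mu\le c_{k+1}/c_k$. Then

$$(\mu f_k)^2+(\mu f_k)^4/c_k^2=\mu^2c_k\le c_{k+1},$$

so $f_{k+1}\ge\mu f_k$. The slope of $F$ on $[x_{k+1},x_k]$ is therefore $O(x_k^{p-1})$, and the zero is flat of order $p$.

One of the two terms in (2.15) is at least $c_k/2$, so $c_k/f_k\le(2c_k)^{1/4}$ when $K$ is large. We may thus assume $\sigma\gamma c_k/f_k\le1$ for all $k$. By induction, M3TCD3 started at $x_0$ has $d_k=-c_k/f_k$, accepts $\alpha_k=\gamma$ and generates exactly the points $x_k$.

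Hence Theorem 2.10(ii) is sharp for $p\ge9$, and the condition on $x_0$ in Theorem 2.10(iii) cannot be removed.

## 4. Conclusions

In this paper we compared the three conjugate descent directions of [4] at a unique interior zero, and found that the choice of $\lambda_k$ changes the order of convergence. At a rotational zero with $\gamma=1$, M3TCD1 becomes orthogonal to the residual and its error is $\exp(-\Theta(k^{1/3}))$. M3TCD2 stays within $30^\circ$ of the negative residual and converges at least linearly there. M3TCD3 aligns with the negative residual and produces long steps. This makes it superlinear at rotational zeros with equal singular values, and faster than the other two at flat zeros of order $p>3$.

We have not determined whether the exponent $1/2$ in Theorem 2.10(iii) is optimal for maps that are not radial. Zeros on the boundary of $\Omega$ are not covered.

## References

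[1] M.V. Solodov, B.F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer (1998) 355–369.

[2] Q. Li, D.H. Li, A class of derivative-free methods for large-scale nonlinear monotone equations, IMA Journal of Numerical Analysis 31(4)(2011) 1625–1635.

[3] Z. Papp, S. Rapajić, FR type methods for systems of large-scale nonlinear monotone equations, Applied Mathematics and Computation 269(2015) 816–823.

[4] A.B. Abubakar, J. Rilwan, S.E. Yimer, A.H. Ibrahim, I. Ahmed, Spectral three-term conjugate descent method for solving nonlinear monotone equations with convex constraints, Thai Journal of Mathematics 18(1)(2020) 501–517.

[5] P. Tseng, On linear convergence of iterative methods for the variational inequality problem, Journal of Computational and Applied Mathematics 60(1995) 237–252.

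[6] T. Yoon, S. Choudhury, E. Greenberg, N. Loizou, Polyak-type extragradient methods for monotone root-finding problems, arXiv:2609.26581 (2026).

[7] M. Kimiaei, S. Shabani, M. Breuß, Subspace methods for min-max problems, arXiv:2609.17375 (2026).

[8] M.J.D. Powell, Restart procedures for the conjugate gradient method, Mathematical Programming 12(1977) 241–254.

[9] S. Das Gupta, R.M. Freund, X.A. Sun, A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530 (2023).

[10] D. Davis, D. Drusvyatskiy, L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, arXiv:2409.19791 (2024).

[11] M. Al-Baali, Descent property and global convergence of the Fletcher-Reeves method with inexact line search, IMA Journal of Numerical Analysis 5(1)(1985) 121–124.
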